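\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\title{\bf On the generalized Newton method for absolute value equations with one or two positive off-diagonal entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The generalized Newton method (GNM) solves $Ax-|x|=b$ in $O(n)$ iterations when $A-I$ is a nonsingular $M$-matrix, that is, a $P$-matrix with no positive off-diagonal entry. We show that a polynomial bound survives one positive off-diagonal entry, but not two. For every $n\ge7$ we construct a symmetric positive definite $A-I$, which is an $M$-matrix apart from one symmetric pair of entries, such that GNM terminates only after more than $2^{n/4}$ iterations for one right-hand side and never terminates for another. If $A-I$ is any $P$-matrix with a single positive off-diagonal entry, then $(n+1)^3$ iterations always suffice. If $A-I$ is obtained by increasing one entry of a nonsingular $M$-matrix, the worst case is $\Theta(n^2)$. All counts refer to exact arithmetic.
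\end{quote}

\section{Introduction}
We study the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
with data $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value being taken entrywise. It is closely related to the linear complementarity problem (LCP) \cite{mame2006}. A standard solver is Mangasarian's generalized Newton method (GNM) \cite{mang2009}, which freezes the signs of the current iterate and solves the resulting linear system.

Building on Brugnano and Casulli \cite{bc2008}, Tang, Zheng, Chen, Yu and Han \cite{tang} proved that GNM reaches the solution within $2n+2$ iterations, from any starting point, provided that
\begin{equation}\label{eq:M}
A-I\ \text{ is a nonsingular $M$-matrix.}
\end{equation}
Guo \cite{guo} lowered the bound to $n+2$. Condition \eqref{eq:M} has two parts. First, $A-I$ is a $P$-matrix, which makes AVE~\eqref{eq:ave} uniquely solvable and GNM well defined. Second, none of the $n^2-n$ off-diagonal entries of $A$ is positive. We ask how many of these sign conditions can be given up.

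The closest earlier results concern the LCP version of GNM, known as the Newton-min or primal-dual active set method. Hinterm\"uller, Ito and Kunisch \cite{hik} proved convergence for perturbations of an $M$-matrix that are small in norm. Ben Gharbia and Gilbert \cite{bg} showed that the method can cycle for $P$-matrices of order at least three. Curtis, Han and Robinson \cite{chr} gave a symmetric positive definite cycling example of order three, whose matrix has a single pair of positive off-diagonal entries. For AVEs, cycles appear in \cite{gbrs}, and Radons and Rump \cite{rr} proved a bound of $n+1$ iterations under norm conditions. Chen and Xia \cite{cx} recently obtained linear and exponential bounds for rules that reverse only one sign per step.

These results leave open what a single positive entry of arbitrary size can do, and how long a terminating run can be when there are few positive entries. We prove the following.
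\begin{itemize}
\item[(1)] Increasing two entries of a matrix satisfying \eqref{eq:M} can produce a terminating run of more than $2^{n/4}$ iterations, for every $n\ge7$. This happens with $A-I$ symmetric positive definite of condition number below $80$, and from the starting point $(1,\dots,1)^\top$ used in the experiments of \cite{tang} (Theorem~\ref{thm:two}).
\item[(2)] Two is the least possible number. If $A-I$ is any $P$-matrix whose positive off-diagonal entries lie in one column, GNM terminates within $(n+1)^3$ iterations (Corollary~\ref{cor:one}).
\item[(3)] The linear bound is already lost with one entry. For matrices obtained from \eqref{eq:M} by increasing one entry, and $n\ge12$, the worst-case count lies between $n^2/12$ and $(n+1)(n+2)/2+1$ (Corollary~\ref{cor:one} and Theorem~\ref{thm:quad}).
\end{itemize}

Several ingredients come from earlier work. The three-step cycle that drives (1) is of the kind found in \cite{bg,chr}. Binary counters and clocked circuits are familiar from lower bounds for policy iteration and the simplex method \cite{fe,fs}. The upper bounds use the nonnegative Newton residual of \cite{bc2008,tang}, a monotone linear functional as in \cite{hik}, and a largest-component argument in the spirit of \cite{rr}.

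Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} proves (1)--(3), Section~\ref{sec:ex} gives concrete instances, and Section~\ref{sec:con} concludes.

\textbf{Notation.} Inequalities between vectors or matrices are entrywise. We write $\one$ for the vector of ones, $e_j$ for the $j$th unit vector and $\|\cdot\|$ for the spectral norm. As in \cite{tang}, $\D(x)=\operatorname{diag}(\operatorname{sign}(x))$ with $\operatorname{sign}(0)=0$. The letter $D$ denotes a diagonal matrix with entries in $[-1,1]$. For an index set $S$, the diagonal matrix $I_S$ has ones in the positions of $S$ and zeros elsewhere.

\section{Preliminaries}\label{sec:pre}
A \emph{$Z$-matrix} has no positive off-diagonal entry, and a \emph{$P$-matrix} has only positive principal minors. An \emph{$M$-matrix} is a matrix with both properties; thus it is nonsingular unless we say otherwise. The inverse of an $M$-matrix is nonnegative, and adding a nonnegative diagonal matrix preserves both the $P$-matrices and the $M$-matrices \cite{bp}. Hence, if $A-I$ is a $P$-matrix, then $\det(A-D)>0$ for every $D$. In that case AVE~\eqref{eq:ave} has exactly one solution \cite{zw}, and the following iteration is well defined.

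\begin{Algorithm}[GNM \cite{mang2009}]
Given $x^0\in\R^n$, compute
\begin{equation}\label{eq:gnm}
x^{k+1}=[A-\D(x^k)]^{-1}b,\qquad k=0,1,2,\dots.
\end{equation}
\end{Algorithm}

Let $\tau(A,b,x^0)$ be the least $k\ge1$ for which $x^k$ solves AVE~\eqref{eq:ave}, and $\infty$ if there is none.

\begin{Lemma}\label{lem:P}
If $M$ is an $M$-matrix and $c,d\ge0$, then $M+cd^\top$ is a $P$-matrix.
\end{Lemma}
\begin{proof}
The principal minor on $S$ is $\det(M_{SS})(1+d_S^\top M_{SS}^{-1}c_S)$, and $M_{SS}$ is an $M$-matrix.
\end{proof}

We build the lower bounds in a limiting form of GNM. Fix a $P$-matrix $M$ and a vector $q$. A \emph{pattern} is an index set $S$. Its elements are \emph{on}, and the other indices are \emph{off}. Let $w=w(S)$ solve
\begin{equation}\label{eq:model}
w=q+(I-M)y,\qquad y=I_Sw.
\end{equation}
This linear system has determinant $\det M_{SS}>0$. If $w(S)$ has no zero entry, we call $S'=\{i:w_i(S)>0\}$ the \emph{successor} of $S$ and write $S\to S'$. This is one step of the Newton-min method for the LCP $0\le y\perp My-q\ge0$, so our lower bounds hold for that method as well.

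\begin{Lemma}\label{lem:transfer}
Let $A=I+\varepsilon M$ and $b=\varepsilon q$. For all sufficiently small $\varepsilon>0$, the following holds whenever $S\to S'$. If $\D(x^k)=2I_S-I$, then $\D(x^{k+1})=2I_{S'}-I$, and $x^{k+1}$ solves AVE~\eqref{eq:ave} if and only if $S'=S$.
\end{Lemma}
\begin{proof}
We have $A-\D(x^k)=\varepsilon M+2(I-I_S)$. Substituting $x^{k+1}=[I_S+\frac\varepsilon2(I-I_S)]w^\varepsilon$ in \eqref{eq:gnm} gives
$$
\Big[MI_S+I-I_S+\frac\varepsilon2M(I-I_S)\Big]w^\varepsilon=q .
$$
Thus $w^\varepsilon\to w(S)$ as $\varepsilon\to0$, and $x^{k+1}$ has the signs of $w(S)$ for small $\varepsilon$. One threshold for $\varepsilon$ serves all of the finitely many patterns. Finally,
$Ax^{k+1}-|x^{k+1}|-b=2(I_S-I_{S'})x^{k+1}$, and $x^{k+1}$ has no zero entry.
\end{proof}

\section{Main Results}\label{sec:main}
We begin with the exponential lower bound. Three coordinates, which carry both positive entries, cycle with period three and act as a clock. The other coordinates use this clock to count down in binary, and they stop it when the count reaches zero.

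\begin{Theorem}\label{thm:two}
Let $n\ge7$ and $m=\lfloor(n-3)/4\rfloor$. There are a symmetric $A\in\R^{n\times n}$ and vectors $b,b'\in\R^n$ with the following properties.
\begin{itemize}
\item[(1)] $A-I$ is positive definite, with spectral condition number below $80$. In particular, $\|A^{-1}\|<1$.
\item[(2)] The only positive off-diagonal entries of $A$ are $A_{12}=A_{21}$. Replacing them by zero gives a matrix satisfying \eqref{eq:M}.
\item[(3)] $\tau(A,b,\one)=3\cdot2^m+2>2^{n/4}$ and $\tau(A,b',\one)=\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}
The inequality in (3) follows from $m\ge(n-6)/4$ and $3>2^{3/2}$. We construct data for \eqref{eq:model} and then apply Lemma~\ref{lem:transfer}. We may assume $n=4m+3$, since uncoupled indices with $M_{ii}=q_i=1$ stay on forever.

\emph{Step 1: the clock.} Let
$$
C=\begin{pmatrix}3&3&-3\\3&4&-2\\-3&-2&5\end{pmatrix},\qquad
\bar q=\begin{pmatrix}9\\0\\-17\end{pmatrix}.
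$$
With data $(C,\bar q)$, system \eqref{eq:model} has the following solutions $\bar w$ and $\bar u=I_S\bar w$.
\begin{center}
\begin{tabular}{lccc}
\toprule
state & pattern & $\bar w^\top$ & $\bar u^\top$\\
\midrule
start & $\{1,2,3\}$ & $(14,-10,1)$ & $(14,-10,1)$\\
$0$ & $\emptyset$ & $(9,0,-17)$ & $(0,0,0)$\\
$1$ & $\{1,2\}$ & $(12,-9,1)$ & $(12,-9,0)$\\
$2$ & $\{1,3\}$ & $(-1,-5,-4)$ & $(-1,0,-4)$\\
stop & $\{1\}$ & $(3,-9,-8)$ & $(3,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
Write $u^p$ for $\bar u$ in state $p\in\{0,1,2\}$, and read $p$ modulo $3$. Since $\bar w_2=0$ in state $0$, a small perturbation decides whether state $1$ or the stop state comes next.

\emph{Step 2: the gates.} The remaining $4m$ indices are called gates. They form a set $V$ with three layers,
$$
V_0=\{\alpha_i,\beta_i:1\le i\le m\},\qquad V_1=\{\gamma_i:1\le i\le m\},\qquad V_2=\{\nu_i:1\le i\le m\}.
$$
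The next table assigns to each $g\in V_p$ a vector $\kappa_g\ge0$, a threshold $\theta_g$ and a rest value $\bar v_g$. Its last five columns list the \emph{signal} $\kappa_g^\top(\bar u-u^p)$ in the five clock states.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc|ccccc}
\toprule
$g$ & $\kappa_g^\top$ & $\theta_g$ & $\bar v_g$ & start & $0$ & $1$ & $2$ & stop\\
\midrule
$\alpha_i$ & $(\frac1{12},0,0)$ & $i+\frac12$ & $-\frac1{12}$ & $\frac76$ & $0$ & $1$ & $-\frac1{12}$ & $\frac14$\\
$\beta_i$ & $(\frac16,\frac13,0)$ & $\frac12$ & $0$ & $-1$ & $0$ & $-1$ & $-\frac16$ & $\frac12$\\
$\gamma_i$ & $(0,1,2)$ & $-\frac12$ & $9$ & $1$ & $9$ & $0$ & $1$ & $9$\\
$\nu_i$ & $(1,1,0)$ & $\frac12$ & $4$ & $5$ & $1$ & $4$ & $0$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
Let $\pi_g$ be the signal of $g\in V_p$ in state $p+1$. It is $-1$ for the $\beta_i$ and $1$ for all other gates. Let $G\ge0$ be the symmetric matrix on $V$ whose nonzero entries are, up to transposition,
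$$
G_{\alpha_i\nu_i}=i,\qquad G_{\alpha_i\nu_j}=1\ \ (j<i),\qquad G_{\beta_i\nu_j}=1\ \ (j\le i),\qquad
G_{\gamma_i\alpha_i}=G_{\gamma_i\beta_i}=G_{\nu_i\gamma_i}=1.
$$
No entry of $G$ joins two gates of the same layer.

\emph{Step 3: the data.} Let $K$ have rows $\kappa_g^\top$. For small $\delta>0$, put
$$
M=\begin{pmatrix}C&-\delta K^\top\\-\delta K&I-\delta G\end{pmatrix},\qquad
(q_1,q_2,q_3)=\Big(9,\ -\delta^2\big(9m+\tfrac12\big),\ -17\Big),
$$
$$
q_g=-\delta\,\kappa_g^\top u^p-\delta^2\Big(\theta_g+\sum_{f\in V_{p+1}}G_{gf}\bar v_f\Big),\qquad g\in V_p .
$$
The characteristic polynomial of $C$ is $s^3-12s^2+25s-3$. Its signs at $\frac18,1,3,10$ are $-,+,-,+$, so the spectrum of $C$ lies in $(\frac18,10)$. The same holds for $M$ when $\delta$ is small. The only positive off-diagonal entries of $M$ are $M_{12}=M_{21}=3$. Replacing them by zero in $C$ gives a matrix with leading principal minors $3,12,12$. Hence the same replacement in $M$ gives a positive definite $Z$-matrix for small $\delta$. This proves (1) and (2) for $A=I+\varepsilon M$.

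Split the unknowns of \eqref{eq:model} into clock and gate parts as $w=(w^{\rm c},\delta\omega)$ and $y=(u,\delta v)$. Thus $v_g=\sigma_g\omega_g$, where $\sigma_g=1$ if $g$ is on and $\sigma_g=0$ otherwise. The system becomes
\begin{align}
w^{\rm c}&=\bar q+(I-C)u+\delta^2\Big[K^\top v-\big(9m+\tfrac12\big)e_2\Big],\label{eq:clock}\\
\omega_g&=\kappa_g^\top(u-u^p)+\delta\Big[\sum_{f\in V_{p-1}}G_{gf}v_f+\sum_{f\in V_{p+1}}G_{gf}(v_f-\bar v_f)-\theta_g\Big],\quad g\in V_p.\label{eq:gate}
\end{align}
At $\delta=0$ this system for $(w^{\rm c},\omega)$ is block triangular and nonsingular. Its solution is therefore bounded as $\delta\to0$, with $m$ fixed. In each of the five clock states it follows that $w^{\rm c}=\bar w+O(\delta^2)$, that $u=\bar u+O(\delta^2)$, and that $\omega_g$ equals its signal up to $O(\delta)$. There are finitely many patterns, so one small $\delta$ justifies all the sign determinations below.

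\emph{Step 4: one transition.} Say that a pattern is \emph{in phase $p$} if its clock is in state $p$ and a gate $f\in V_{p+1}$ is on exactly when $\pi_f=1$. For such a pattern the three layers behave as follows.
\begin{itemize}
\item For $f\in V_{p-1}$ we have $\omega_f=\pi_f+O(\delta)$, so $v_f=\pi_f\sigma_f+O(\delta)$.
\item For $f\in V_{p+1}$ the signal is nonzero, and the table gives $v_f=\bar v_f+O(\delta)$.
\item For $g\in V_p$, these two facts and \eqref{eq:gate} give
\begin{equation}\label{eq:read}
\omega_g=\delta\Big[\sum_{f\in V_{p-1}}G_{gf}\pi_f\sigma_f-\theta_g\Big]+O(\delta^2).
\end{equation}
The bracket lies in $\mathbb{Z}+\frac12$, so it determines the sign of $\omega_g$.
\end{itemize}
The signs of $w^{\rm c}$ are those of $\bar w$, except for the second entry in phase $0$. There $u=0$, $v_{\beta_i}=O(\delta)$, $v_{\gamma_i}=9+O(\delta)$ and $v_{\nu_i}=\sigma_{\nu_i}+O(\delta)$. So \eqref{eq:clock} gives
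\begin{equation}\label{eq:halt}
w_2=\delta^2\Big[\sum_{i=1}^m\sigma_{\nu_i}-\frac12+O(\delta)\Big].
\end{equation}
Since $V_{p-1}=V_{(p+1)+1}$, a pattern in phase $p$ has a successor in phase $p+1$, with one exception. If $p=0$ and all $\nu_i$ are off, the successor has its clock in the stop state.

\emph{Step 5: the run.} Consider a pattern in phase $0$ that holds the number $N=\sum_i2^{i-1}\sigma_{\nu_i}>0$. By \eqref{eq:read}, the next three transitions act as follows.
\begin{itemize}
\item After the first, $\alpha_i$ is on exactly when bit $i$ of $N$ and some lower bit are $1$. The gate $\beta_i$ is on exactly when one of the bits $1,\dots,i$ is $1$.
\item After the second, $\gamma_i$ is on exactly when $\alpha_i$ was on or $\beta_i$ was off. This says that bit $i$ of $N-1$ is $1$.
\item After the third, $\nu_i$ is on exactly when $\gamma_i$ was on.
\end{itemize}
The pattern is then in phase $0$ again and holds $N-1$.

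Let $S_0$ consist of all indices, which corresponds to $x^0=\one$. By the entries for the start state, its successor $S_1$ has clock pattern $\{1,3\}$ and all gates on except the $\beta_i$. So $S_1$ is in phase $2$, and $S_2$ is in phase $0$ and holds $2^m-1$. Put $T=3\cdot2^m$. Then $S_{T-1}$ is in phase $0$ and holds $0$. Hence $S_T$ has its clock in the stop state, and by \eqref{eq:read} all its gates in $V_0$ are off. Every pattern in the stop state has the successor $\{1\}\cup V$. Thus $S_k=S_{k-1}$ first occurs at $k=T+2$, and Lemma~\ref{lem:transfer} gives $\tau(A,b,\one)=T+2$.

To obtain $b'$, replace $9m+\frac12$ by $9m-\frac12$ in $q_2$, and take $\delta$ and $\varepsilon$ small enough for both right-hand sides. The term $-\frac12$ in \eqref{eq:halt} becomes $+\frac12$. The exception in Step~4 disappears, and the clock changes state forever.
\end{proof}

We next show that one positive entry cannot have this effect. Up to the end of the proof of Theorem~\ref{thm:upper}, assume that
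\begin{equation}\label{eq:rank}
A=B+cd^\top,\qquad B-I\text{ is an $M$-matrix},\qquad d\ge0,\qquad A-I\text{ is a $P$-matrix}.
\end{equation}
The vector $c$ may have entries of both signs. For $t\in\R$, let $z(t)$ be the unique solution of $Bz-|z|=b-tc$, and put $x_D(t)=(B-D)^{-1}(b-tc)$. Then
\begin{equation}\label{eq:err}
(B-D)[z(t)-x_D(t)]=|z(t)|-Dz(t)\ge0 .
\end{equation}
Along a run of GNM, write $D_k=\D(x^k)$ and $t_k=d^\top x^k$. By \eqref{eq:gnm}, $x^{k+1}=x_{D_k}(t_{k+1})$. Note also that $x^k$ solves AVE~\eqref{eq:ave} if $x^k=z(t_k)$.

\begin{Lemma}\label{lem:param}
Under \eqref{eq:rank}, the following hold.
\begin{itemize}
\item[(1)] $x_D(t)\le z(t)$, and each $z_i$ is a convex function of $t$. If $c\ge0$, then $x_D$ and $z$ are nonincreasing.
\item[(2)] $t_1\le t_2\le t_3\le\cdots$.
\end{itemize}
\end{Lemma}
\begin{proof}
Since $(B-D)^{-1}\ge0$, relation \eqref{eq:err} gives $x_D(t)\le z(t)$, with equality for $D=\D(z(t))$. So $z$ is the entrywise maximum of the affine functions $x_D$, which are nonincreasing when $c\ge0$. This proves (1).

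For $k\ge1$ we have $(A-D_k)(x^{k+1}-x^k)=|x^k|-D_{k-1}x^k\ge0$. The Sherman--Morrison formula gives
$$
d^\top(A-D_k)^{-1}=\frac{\det(B-D_k)}{\det(A-D_k)}\,d^\top(B-D_k)^{-1}\ge0 ,
$$
and (2) follows.
\end{proof}

The iterates themselves need not be monotone, so the count of sign changes in \cite{tang,guo} is not available. We use a maximum principle with the weights $h=(B-I)^{-1}\one>0$ instead.

\begin{Lemma}\label{lem:max}
Let $z=z(t)$ and $x=x_D(t)$, where $D_{ii}=-1$ whenever $z_i<0$. If $x\ne z$, there is an index $j$ with $z_j>0$ and $D_{jj}<1$ such that
$$
\frac{z_i}{h_i}<\frac{z_j}{h_j}\qquad\text{for every $i$ with }x_i\le0 .
$$
\end{Lemma}
\begin{proof}
Put $\xi=z-x\ge0$, and let $\mu=\max_i\xi_i/h_i>0$ be attained at $j$. The vector $\mu h-\xi$ is nonnegative and vanishes at $j$. Since $B-I$ is a $Z$-matrix, $[(B-I)\xi]_j\ge\mu[(B-I)h]_j>0$. Row $j$ of \eqref{eq:err} now yields
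$$
0\le(1-D_{jj})\xi_j<|z_j|-D_{jj}z_j .
$$
The right side is zero if $z_j\le0$. Hence $z_j>0$, and then $D_{jj}<1$ and $\xi_j<z_j$. If $x_i\le0$, we get $z_i/h_i\le\xi_i/h_i\le\xi_j/h_j<z_j/h_j$.
\end{proof}

\begin{Theorem}\label{thm:upper}
Under \eqref{eq:rank}, $\tau(A,b,x^0)\le(n+1)^3$ for all $b$ and $x^0$. If in addition $c\ge0$, then $\tau(A,b,x^0)\le\frac12(n+1)(n+2)+1$.
\end{Theorem}
\begin{proof}
Suppose that none of $x^1,\dots,x^T$ is a solution. Put $N_k=\{i:z_i(t_k)<0\}$, and cut $\{1,\dots,T\}$ into maximal intervals on which $N_k$ is constant. Call these intervals \emph{stages}. Fix a stage $[k_0,k_1]$ with $N_k=N$. Since $x^k\le z(t_k)$, the diagonal of $D_k$ equals $-1$ on $N$ throughout the stage.

\emph{General $c$.} By Lemma~\ref{lem:param}, each index belongs to $N_k$ for an interval of values of $k$. So there are at most $2n+1$ stages.

Within our stage, $z(t_k)=x_{\hat D}(t_k)$, where $\hat D$ is $-1$ on $N$ and $1$ elsewhere. Thus $z_i(t_k)/h_i$ is an affine function of $t_k$. At time $k$, rank the indices outside $N$ as $1,2,\dots$ by increasing $z_i(t_k)/h_i$, breaking ties by index. Because $t_k$ is monotone, each pair changes its order at most once during the stage. If $s_k$ pairs change order between times $k$ and $k+1$, then $\sum_{k_0\le k<k_1}s_k\le\binom n2$.

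Let $O_k=\{i\notin N:x_i^k\le0\}$. Let $\rho_k$ be the largest rank in $O_k$ at time $k$, with $\rho_k=0$ if $O_k$ is empty. For $k_0\le k<k_1$, apply Lemma~\ref{lem:max} with $t=t_{k+1}$ and $D=D_k$. It gives $j\in O_k$ whose rank at time $k+1$ exceeds $\rho_{k+1}$. The rank of $j$ has changed by at most $s_k$, so
$$
\rho_{k+1}\le\rho_k+s_k-1 .
$$
Summing gives $k_1-k_0\le n+\binom n2$. Therefore
$$
T+1\le(2n+1)\Big(\frac{n(n+1)}2+1\Big)+1\le(n+1)^3 .
$$

\emph{The case $c\ge0$.} Put $z=z(t_{k_1})$ and $O'_k=\{i:z_i>0,\ x_i^k\le0\}$. For $k_0\le k<k_1$, Lemma~\ref{lem:param} gives
\begin{equation}\label{eq:dom}
x^{k+1}\ge x_{D_k}(t_{k_1}).
\end{equation}
By \eqref{eq:err}, the right side equals $z$ exactly when $O'_k$ is empty. If that happened, \eqref{eq:dom} would make $O'_{k+1}$ empty too, and induction would give $x^{k_1}=z$. This is impossible because $x^{k_1}$ is not a solution.

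So $O'_k$ is nonempty for $k_0\le k<k_1$. By Lemma~\ref{lem:max} and \eqref{eq:dom}, the numbers $\max_{i\in O'_k}z_i/h_i$ strictly decrease over this range. Hence $k_1-k_0\le n-|N|$. Since $z(t)$ is nonincreasing, $N$ grows strictly from one stage to the next. Consequently $T\le\sum_{j=0}^n(n-j+1)=\frac12(n+1)(n+2)$.
\end{proof}

\begin{Corollary}\label{cor:one}
Let $b$ and $x^0$ be arbitrary.
\begin{itemize}
\item[(1)] If $A-I$ is a $P$-matrix whose positive off-diagonal entries all lie in one column, then $\tau(A,b,x^0)\le(n+1)^3$.
\item[(2)] If $A$ is obtained from a matrix satisfying \eqref{eq:M} by increasing entries in one row, or in one column, then $\tau(A,b,x^0)\le\frac12(n+1)(n+2)+1$.
\end{itemize}
\end{Corollary}
\begin{proof}
For (1), let the column be the $j$th, and obtain $B$ from $A$ by replacing it with $2e_j$. Then $B-I$ is a $Z$-matrix, and each of its principal minors is $1$ or a principal minor of $A-I$. So \eqref{eq:rank} holds with $c=(A-2I)e_j$ and $d=e_j$. In (2), the increment has the form $cd^\top$ with $c,d\ge0$, and Lemma~\ref{lem:P} gives \eqref{eq:rank}.
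\end{proof}

\begin{Remark}
Tang et al.\ \cite{tang} also treat a second hypothesis, which says that $A-I$ is an irreducible singular $M$-matrix \cite[Proposition~12]{guo}. Such a matrix has a positive adjugate, and its proper principal submatrices are $M$-matrices \cite{bp}. Strictly increasing any one entry makes the determinant positive and, by Lemma~\ref{lem:P}, produces a $P$-matrix. Corollary~\ref{cor:one}(1) then applies with no condition on $b$ or $x^0$.
\end{Remark}

Finally, we show that the quadratic bound has the right order. In the construction, a chain of $L$ coordinates turns positive one at a time, while two further coordinates alternate in sign. When the chain is complete, this pair stays negative, the chain is reset, and another pair takes over.

\begin{Theorem}\label{thm:quad}
For every $n\ge12$ there are a lower triangular matrix $B$ satisfying \eqref{eq:M}, a number $\varepsilon>0$ and a vector $b$ such that $A=B+\varepsilon e_1e_n^\top$ has $\tau(A,b,\one)>n^2/12$.
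\end{Theorem}
\begin{proof}
Choose $m$ with $n-3m$ even and $|3m-(n+1)/2|\le3$. This is possible because the first condition confines $3m$ to one residue class modulo $6$. Put $L=n-3m-2$. Then $m\ge1$, $L$ is even and positive, and
\begin{equation}\label{eq:count}
m(L+3)+1\ge\frac{(n+1)^2}{12}-2>\frac{n^2}{12}.
\end{equation}
List the indices in the order
$$
1;\quad r_1,\dots,r_m;\quad g_1,\dots,g_L;\quad a_{j,e}\ \ (1\le j\le m,\ e\in\{0,1\});\quad n .
$$
Let $\lambda$ be large, and abbreviate
$$
t=1-y_1,\qquad F_0=2+\sum_{i\text{ even}}3^iy_{g_i},\qquad F_1=1+\sum_{i\text{ odd}}3^iy_{g_i}.
$$
We define $M$ and $q$ by writing out system \eqref{eq:model}:
\begin{align*}
w_1&=2-y_n, & w_{r_j}&=\lambda^{-1}-\lambda^{4j+2}t,\\
w_{g_1}&=1+\sum_{j=1}^my_{r_j}, & w_{g_i}&=y_{g_{i-1}}-\lambda^{-1}\quad(i\ge2),\\
w_{a_{j,e}}&=F_e-\lambda^{4j}t, & w_n&=2+\sum_{j=1}^m\lambda^j(y_{a_{j,0}}+y_{a_{j,1}}).
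\end{align*}
Except in the first equation, each right side involves only earlier entries of $y$, with nonnegative coefficients. So $M-e_1e_n^\top$ is a unit lower triangular $Z$-matrix. Hence $M$ is a $P$-matrix by Lemma~\ref{lem:P}, and $A=I+\varepsilon M$ has the required form.

In all patterns below, the indices $1$ and $n$ are on. Then $w_1=1-t$, $w_n=1+t$, and
\begin{equation}\label{eq:bal}
t=1+\sum_{j=1}^m\lambda^j(y_{a_{j,0}}+y_{a_{j,1}}).
\end{equation}
Forward substitution turns \eqref{eq:bal} into one linear equation for $t$. We determine the signs of $w$ as $\lambda\to\infty$. In each case $t\to0$, so $1$ and $n$ stay on. We need two kinds of pattern.
\begin{itemize}
\item For $0\le p\le m$, the pattern $R_p$ consists of $1$, $n$, all $g_i$, and all $r_j,a_{j,0},a_{j,1}$ with $j\le p$.
\item For $1\le p\le m$, $0\le l\le L$ and $e\in\{0,1\}$, a pattern of \emph{type $(p,l,e)$} consists of $1$, $n$, $g_1,\dots,g_l$, $a_{p,e}$, all $r_j$ with $j<p$, and any subset of the $a_{j,0},a_{j,1}$ with $j<p$.
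\end{itemize}

\emph{The pattern $R_p$, $p\ge1$.} Put $\zeta=\lambda^{4p+2}t$ and $\Gamma=3+3^3+\dots+3^{L-1}$. As affine functions of $\zeta$, all $y_{g_i}$ converge coefficientwise to $1-\zeta$. So $F_0$ and $F_1$ converge to $2+3\Gamma(1-\zeta)$ and $1+\Gamma(1-\zeta)$. After division by $\lambda^p$, equation \eqref{eq:bal} converges to $0=3+4\Gamma(1-\zeta)$. Hence
$$
\zeta\to1+\frac3{4\Gamma},\qquad w_{g_i}\to-\frac3{4\Gamma},\qquad F_0\to-\frac14,\qquad F_1\to\frac14 .
$$
The entry $w_{r_j}=\lambda^{-1}-\lambda^{4(j-p)}\zeta$ is positive for $j<p$ and negative for $j\ge p$. The entry $w_{a_{j,e}}=F_e-\lambda^{4(j-p)-2}\zeta$ has the sign of $F_e$ for $j\le p$ and is negative for $j>p$. So the successor of $R_p$ has type $(p,0,1)$.

\emph{A pattern of type $(p,l,e)$.} Now put $\zeta=\lambda^{4p}t$. As affine functions of $\zeta$, the entries $y_{g_1},\dots,y_{g_l}$ converge to the constant $1$. So $F_0$ and $F_1$ converge to positive constants $\bar F_0$ and $\bar F_1$, and
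$$
\bar F_0-\bar F_1=\sum_{i=0}^l(-3)^i
$$
has the sign $(-1)^l$. After division by $\lambda^p$, equation \eqref{eq:bal} converges to $0=\bar F_e-\zeta$. Thus $\zeta\to\bar F_e>0$, and for large $\lambda$ we have the following signs.
\begin{itemize}
\item $w_{r_j}=\lambda^{-1}-\lambda^{4(j-p)+2}\zeta$ is positive for $j<p$ and negative for $j\ge p$.
\item $w_{g_i}\to1$ for $i\le l+1$, and $w_{g_i}=-\lambda^{-1}$ for $i>l+1$.
\item $w_{a_{j,0}}$ and $w_{a_{j,1}}$ are positive for $j<p$ and negative for $j>p$.
\item $w_{a_{p,e}}<0$, because the previous item and \eqref{eq:bal} give $\lambda^pw_{a_{p,e}}\le t-1$.
\item $w_{a_{p,1-e}}\to\bar F_{1-e}-\bar F_e$, which is positive if $l+e$ is odd and negative otherwise.
\end{itemize}
So if $l+e$ is odd, the successor has type $(p,\min\{l+1,L\},1-e)$. The successor of a pattern of type $(p,L,0)$ is $R_{p-1}$.

Since $L$ is even, for each $p\ge1$ we obtain the $L+3$ transitions
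$$
R_p\to(p,0,1)\to(p,1,0)\to\cdots\to(p,L,1)\to(p,L,0)\to R_{p-1},
$$
each of which changes the pattern. The pattern $R_m$ contains all indices. Lemma~\ref{lem:transfer} therefore gives $\tau(A,b,\one)\ge m(L+3)+1$, and \eqref{eq:count} completes the proof.
\end{proof}

\begin{Remark}
Theorems~\ref{thm:two} and~\ref{thm:quad} rest on finitely many strict inequalities. Their iteration counts thus persist under sufficiently small perturbations of the data and do not depend on the convention for $\operatorname{sign}(0)$. The parameters $\delta$, $\lambda$ and $\varepsilon$ depend on $n$, and we make no claim about runs in fixed precision.
\end{Remark}

\section{Numerical Examples}\label{sec:ex}
The values in this section come from exact calculation. The first example shows the clock of Theorem~\ref{thm:two} on its own, with a slightly changed right-hand side.

\begin{Example}
Let
$$
A=\frac1{50}\begin{pmatrix}53&3&-3\\3&54&-2\\-3&-2&55\end{pmatrix},\qquad
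b=\frac1{50}\begin{pmatrix}9\\1\\-16\end{pmatrix}.
$$
The unique solution is $(31013,-809,-699)^\top/10301$. From $x^0=\one$, GNM produces
\begin{align*}
x^1&=(13,-9,1)^\top, & x^2&=(-29,-3,-233)^\top/67,\\
x^3&=(93039,4873,-168297)^\top/1122503, & x^4&=(1113,-809,1)^\top/101 .
\end{align*}
Since $\D(x^4)=\D(x^1)$, we have $x^5=x^2$.
\end{Example}

\begin{Example}
Table~\ref{tab} evaluates the bounds in three dimensions. The lower bounds for one increased entry are $m(L+3)+1$ with $(m,L)=(7,20)$, $(13,42)$ and $(27,80)$. The last column is the exact count in Theorem~\ref{thm:two}.
\end{Example}

\begin{table}[htb]
\centering
\caption{Worst-case iteration counts after increasing entries of a matrix satisfying \eqref{eq:M}.}\label{tab}
\begin{tabular}{cccc}
\toprule
$n$ & no entry \cite{guo} & one entry & two entries, terminating run\\
\midrule
$43$ & at most $45$ & between $162$ and $991$ & at least $3074$\\
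$83$ & at most $85$ & between $586$ and $3571$ & at least $3145730$\\
$163$ & at most $165$ & between $2242$ and $13531$ & at least $3\cdot2^{40}+2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
The linear termination bounds of \cite{tang,guo} do not survive a single positive off-diagonal entry. Increasing one entry of a matrix satisfying \eqref{eq:M} makes the worst case quadratic. Increasing two allows exponentially long terminating runs, as well as nontermination, even when $A-I$ stays symmetric, positive definite and well conditioned. Among all $P$-matrices $A-I$, one is therefore the largest number of positive off-diagonal entries that guarantees polynomial termination. For the full class of $P$-matrices with one such entry we have proved bounds $\Omega(n^2)$ and $O(n^3)$, and we leave the exact order open.

\end{document}
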